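# A Logarithmic Stack of Critics Makes Policy Mirror Descent Rate-Optimal with Nonlinear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Contributions

1. We give an oracle-efficient policy mirror descent algorithm with $\tilde O(\sqrt K)$ regret for nonlinear critics, under value closedness and bounded eluder dimension. It competes with every Markov policy, even on an arbitrary sequence of full-information rewards.

   **Context:** The policy sums all past critics, and the complexity of this sum has blocked the $\sqrt K$ rate for general classes (Zhong & Zhang, 2023; Liu et al., 2023). Tan et al. (2025) reach the rate if the class is closed under truncated sums, or if the critic estimates the optimal Q-function of a fixed reward.

2. We show that $O(\log K)$ stored critics can replace the whole sum, while multiplying the evaluation error by only $O(\log K)$. Among linear schemes, this memory is nearly minimal.

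   **Context:** StaQ (Davey et al., 2025) keeps a window of recent critics to save memory in a fixed MDP. We adapt its deletion rule to control statistical complexity.

3. The same stack makes the error floor of regression counterfactual regret minimization nearly linear in the regression error.

   **Context:** With one regressor, the known bounds scale with the square root of that error (Waugh et al., 2015; D'Orazio et al., 2020).

## Abstract

After $K$ updates, the policy of Policy Mirror Descent (PMD) is a softmax of a sum of $K$ critics. For nonlinear critics, the log-covering number of such policies can be linear in $K$. It has therefore remained open whether PMD, with critics that evaluate its own policies, can explore at the optimal rate. We answer this positively for value-closed classes. Our algorithm stores three critics at each dyadic time scale and gradually moves weight from pairs of old critics to a refitted one. Each update remains an exact mirror descent step. For a class with eluder dimension $d$ and covering number $N$, the regret over $K$ episodes of length $H$ is $\tilde O\big(H^2\sqrt{d(d+\ln N)K}\big)$, plus a term polylogarithmic in $K$. This holds for stochastic rewards with bandit feedback and for arbitrary oblivious rewards with full information. In linear MDPs, the algorithm runs in polynomial time and its leading term is linear in the dimension.

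## 1 Introduction

Policy optimization changes the policy slowly, which lets it cope with rewards that vary between episodes (Even-Dar et al., 2009; Cai et al., 2020). Its basic form is the PMD update

$$\pi^{k+1}\propto\exp\big(\eta(Q^1+\dots+Q^k)\big).\tag{1}$$

Rate-optimal versions reuse old transitions to evaluate each new policy. This requires concentration uniformly over all policies that Eq. 1 might produce. A sum of linear functions is linear, and the known $\sqrt K$ bounds exploit this fact (Sherman et al., 2024; Cassel & Rosenberg, 2024). For a general class, the direct bound on the log-covering number is $K\ln N$, which is useless.

The StaQ algorithm of Davey et al. (2025) suggests a remedy. It stores $M$ critics and updates its logits by

$$\xi_{k+1}=\beta\xi_k+\alpha\Big[q_k+\tfrac{\beta^M}{1-\beta^M}(q_k-q_{k-M})\Big].\tag{2}$$

The weight of the deleted critic is handed to a new one. Deletion is thus an exact mirror descent step on a critic corrected by a difference of stored critics.

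Our starting point is that such a policy has log-covering number of order $M\ln N$. Two changes are needed to use this. First, a learner that competes with the best policy in hindsight should not forget, so the critic receiving the weight must summarize those being deleted. Second, moving a weight $t$ at once multiplies the regression error by $t$, so the move must be spread over $t$ rounds. Doing both at every dyadic scale gives $M=O(\log K)$.

## 2 Related Work

**Policy optimization in linear MDPs.** Zhong & Zhang (2023) obtain $\tilde O(K^{3/4})$ regret with full information, without requiring linear rewards. For linear rewards, Sherman et al. (2024) reach $\sqrt K$. Cassel & Rosenberg (2024) improve the bound to $\tilde O\big(H^2d_\phi^{3/2}\sqrt K+H^{5/2}\sqrt{d_\phi K}\big)$ in dimension $d_\phi$. We borrow their restarts, frozen bonuses and separate treatment of uncertain pairs, the last of which goes back to R-max (Brafman & Tennenholtz, 2002). Efficient $\sqrt K$ algorithms now also exist for bandit feedback (Liu et al., 2026; Kulkarni et al., 2026; Levy et al., 2026). All these results use known linear features.

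**General function approximation.** Wang et al. (2020) and Kong et al. (2021) analyze value iteration under value closedness and bounded eluder dimension. Under these assumptions, Optimistic NPG (Liu et al., 2023) needs $\tilde O(\varepsilon^{-3})$ episodes to find an $\varepsilon$-optimal policy.

The closest work is Tan et al. (2025), which uses completeness conditions in place of closedness. Their algorithm that evaluates the current policy has a vacuous bound in general. Their second algorithm attains $\sqrt K$ by estimating $Q^\star$, and so needs a fixed reward. Liu et al. (2025) treat adversarial rewards in great generality by solving minimax problems over policies and models. Their learner needs a model class, or a value class for each comparator policy.

**Merging and compression.** Dyadic merging is the logarithmic method of Bentley & Saxe (1980). Overmars & van Leeuwen (1981) spread its running time across rounds, whereas we spread its error. Our bonus modifies online sensitivity sampling (Cohen et al., 2016; Kong et al., 2021) by taking a median of small samples. Its analysis combines sample compression (Littlestone & Warmuth, 1986) with a dominating measure, as in smoothed online learning (Haghtalab et al., 2021).

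## 3 Preliminaries

Let $S$ and $A$ be finite, with $|A|\ge2$, and let $X=S\times A$. No bound will depend on $|S|$. There are $K\ge2$ episodes of $H$ steps, each starting at $s_1$.

At step $h$ and pair $x$, the environment draws a reward $u\in[0,1]$ and a next state $s'$ from a fixed unknown law. The learner observes both. Write $P_h(\cdot|x)$ for the law of $s'$, and

$$T_hV(x)=\mathbb E[u+V(s')\mid x].$$

Before episode $k$, an adversary also picks rewards $r_h^k:X\to[0,1]$, which are revealed after the episode. Let $J_k(\pi)$ be the expectation of $\sum_h(r_h^k(x_h)+u_h)$ under a Markov policy $\pi$. The regret is

$$\mathrm{Reg}=\max_\pi\sum_{k=1}^K\big(J_k(\pi)-J_k(\pi^k)\big).$$

Taking $u=0$ gives the adversarial problem, and taking $r=0$ gives the stochastic one.

Set $B=4H$ and $U_h=4(H-h+1)$. The learner has a compact class $\mathcal F$ of functions from $X$ to $[-B_{\mathcal F},B_{\mathcal F}]$.

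**Assumption 1 (value closedness).** $T_hV\in\mathcal F$ for every $h$ and every $V:S\to[0,B]$.

Up to the constant in the range, this is the assumption of Wang et al. (2020) and Liu et al. (2023).

A sequence $x_1,\dots,x_n$ is *$\alpha$-independent* if for each $j$ some $g\in\mathcal F-\mathcal F$ has $\sum_{i<j}g(x_i)^2\le\alpha^2<g(x_j)^2$. Let $d\ge1$ bound the length of such sequences for all $\alpha\ge1/K$. This is the eluder dimension (Russo & Van Roy, 2013).

Fix $\delta\in(0,1)$ and set $\rho=\delta/(40HK^2)$. Let $N$ bound the $\rho$-covering number of $\mathcal F$ in the sup norm.

**Assumption 2 (rewards).** There is a set of $N_r$ functions, fixed before the interaction, that approximates within $\rho$ the average of $r_h^k$ over every interval of episodes, for every $h$. The learner knows only $N_r$.

Every oblivious sequence satisfies Assumption 2 with $N_r=HK^2$, whatever its form. An adaptive adversary is covered if it chooses from a convex class with covering number $N_r$.

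For a list $Y$ of pairs $x_i$ with weights $n_i$, define

$$\|g\|_Y^2=\sum_in_ig(x_i)^2,\qquad D^2(x;Y)=\max_{g\in\mathcal F-\mathcal F}\frac{g(x)^2}{\|g\|_Y^2+1},\qquad \sigma(x;Y)=\min\{1,D^2(x;Y)\}.$$

Unspecified weights equal one. The notation $\tilde O$ hides polylogarithmic factors in $K,H,|A|,B_{\mathcal F},1/\delta$ and $\ln N$.

## 4 Policy mirror descent with a dyadic stack

### 4.1 Gradual replacement of critics

Consider targets $\theta_1,\dots,\theta_K$ arriving one per round. For $\ell\ge0$ and $j\ge1$, block $(\ell,j)$ consists of rounds $(j-1)2^\ell+1,\dots,j2^\ell$. Let $\theta_{\ell,j}$ be its average target. When the block ends, we obtain an estimate $f_{\ell,j}$ of $\theta_{\ell,j}$, called a critic.

At round $t$, write $n_\ell=\lfloor t/2^\ell\rfloor$ and define

$$q_t=f_{0,t}+\sum_{\ell\ge1:\,2^\ell\le t}\Big(f_{\ell,n_\ell}-\tfrac12f_{\ell-1,2n_\ell-1}-\tfrac12f_{\ell-1,2n_\ell}\Big),\qquad G_t=\sum_{\tau\le t}q_\tau.\tag{3}$$

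As in Eq. 2, each correction has total weight zero. It moves one unit of weight from two critics to their parent.

The *stack at time $t$* consists of the $f_{\ell,j}$ with $\max\{1,n_\ell-2\}\le j\le n_\ell$. With $L=\lceil\log_2K\rceil+1$, it has at most $3L$ members.

**Lemma 4.1 (Dyadic stack).** For every $t\le K$:

(a) $q_t$, $G_t$ and $G_{t-1}$ are linear combinations of the stack at time $t$, with coefficients depending only on $t$. The coefficients of $G_t$ are nonnegative and sum to $t$.

(b) $q_t-\theta_t$ is a linear combination of the errors $f_{\ell,j}-\theta_{\ell,j}$ whose absolute coefficients sum to at most $2L-1$.

Part (a) bounds the complexity of the policy. Part (b) says that each *increment* of its logits is accurate, which is what the mirror descent analysis needs. All proofs are in Appendix A.

### 4.2 Necessary memory

A *linear scheme* is a fixed schedule with the following properties:

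- Each critic estimates a convex combination of the targets seen when it is created.
- $G_t=\sum_ic_i(t)f_i$ uses only critics created by round $t$, and $c(0)=0$.
- $G_t=\theta_1+\dots+\theta_t$ whenever all critics are exact.

Its *amplification* is $a=\max_{t\le K}\|c(t)-c(t-1)\|_1$. This is the worst-case factor by which an increment magnifies the critics' errors.

**Proposition 4.2.** If $c(K)$ has $M$ nonzero entries, then $(a+1)^M>K$.

A single refitted critic therefore has amplification at least of order $K$. Polylogarithmic amplification requires $M=\Omega(\log K/\log\log K)$.

## 5 Logarithmic-memory optimistic policy mirror descent

We use the following parameters:

$$\delta_0=\frac{\delta}{10HK},\qquad n_*=\lfloor\log_2N\rfloor+1,\qquad C=\frac{4n_*^2}{\delta_0},\qquad m_0=4dL\lceil\log_2(2B_{\mathcal F}K)\rceil.$$

Let $W$ be the least odd integer that is at least $8\ln(2|A|C/\delta_0^2)$, and let $m=Wm_0$. Finally, set

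$$y=m\ln\big(C(1+K|A|L)\big)+(3L+2)\ln N+2\ln N_r+\ln\tfrac1{\delta_0},$$

$$\kappa=24LB\sqrt y,\qquad \eta=B^{-1}\sqrt{m_0\ln|A|/K}.$$

**Bonus.** The bonus is part of the policy, so it too needs a short description. Given a sequence $Z$ of pairs, the *sampler* starts from an empty list $Y$ and reads $Z$ in order. It skips $x$ if $\sigma(x;Y)<1/K$. Otherwise, it takes the least power of two $n$ with $n\sigma(x;Y)\ge1$, and with probability $1/n$ appends $x$ with weight $n$. From $W$ independent runs, define

$$\hat\sigma(x)=\operatorname{median}_{i\le W}\sigma(x;Y_i),\qquad b(x)=\kappa\sqrt{\hat\sigma(x)}.$$

**Epochs.** Each step $h$ has its own epochs. At the start of an epoch, freeze all earlier step-$h$ transitions and let $Z$ be their pairs. Compute $b$ with fresh randomness, empty the stack, and reset $\pi_h$ to uniform. The epoch ends after the first episode at which the sum of $\hat\sigma(x_h^k)$ over the epoch reaches $1$.

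**Evaluation step.** After playing $\pi^k$ and observing $r^k$, set $V_{H+1}^k=0$ and process $h=H,\dots,1$. Suppose $k$ is round $t$ of the current epoch of step $h$. For each block $(\ell,j)$ ending at $t$, let $\bar V$ be the average of $V_{h+1}^{k'}$ over its episodes. Choose $f_{\ell,j}\in\mathcal F$ to minimize

$$\sum_{(x,u,s')\text{ frozen}}\big(f(x)-u-\bar V(s')\big)^2$$

up to an additive error of $1$. With $q_t$ from Eq. 3, set

$$Q_h^k(x)=\begin{cases}r_h^k(x)+q_t(x)+b(x)&\text{if }b(x)\le1,\\ U_h&\text{otherwise,}\end{cases}\qquad V_h^k(s)=\big\langle\pi_h^k(s),\bar Q_h^k(s,\cdot)\big\rangle,\tag{4}$$

where $\bar Q_h^k$ is $Q_h^k$ clipped to $[0,U_h]$.

**Policy update step.** Unless the epoch ends, set $\pi_h^{k+1}\propto\pi_h^k\exp(\eta Q_h^k)$. The logits of $\pi_h^k$ are therefore

$$\xi_h^k(x)=\begin{cases}\eta\big[(t-1)(\bar r(x)+b(x))+G_{t-1}(x)\big]&\text{if }b(x)\le1,\\ \eta(t-1)U_h&\text{otherwise,}\end{cases}\tag{5}$$

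where $\bar r$ averages the earlier rewards of the epoch and plays no role when $t=1$.

**Theorem 5.1 (Regret).** Under Assumptions 1 and 2, with probability at least $1-\delta$,

$$\mathrm{Reg}\le14H\kappa\sqrt{m_0K}+42HB\kappa^2m_0=\tilde O\Big(H^2\sqrt{d\,\Gamma K}+H^4d\,\Gamma\Big),$$

where $\Gamma=d+\ln N+\ln N_r$.

The three parts of $\Gamma$ describe the bonus, the stack and the rewards. With the uncompressed sum of Eq. 1, the same argument would give $K\ln N$ for the middle part. Lemma 4.1 reduces this to $O(L\ln N)$, at the price of a factor $L$ in $\kappa$. The second term of the bound pays for visits to pairs with $b>1$. The exponent of $K$ is optimal, since the setting includes two-armed stochastic bandits.

### 5.1 Implementation

The algorithm makes fewer than $2HK$ least-squares calls. It also makes polynomially many evaluations of $D^2(x;Y)$, always on lists of at most $m_0$ points. Oracles of these two kinds are also used by value-based methods (Kong et al., 2021).

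Regression targets require one running sum per level at each frozen next state, so deleted critics are never needed again. The logarithmic memory bound counts critics. The algorithm also retains the transitions, and it must be able to evaluate $\bar r$.

## 6 Applications

**Fixed rewards.** Take $r=0$ and $\varepsilon\le1$. The uniform mixture of the iterates is $\varepsilon$-optimal after $\tilde O\big(H^4d(d+\ln N)/\varepsilon^2\big)$ episodes. The critics evaluate the algorithm's own policies, and $\mathcal F$ need not be closed under sums.

**Linear MDPs.** Let $u=0$ and $P_h(s'|x)=\phi(x)^\top\psi_h(s')$ in dimension $d_\phi$. Assume $\|\phi\|\le1$ and $\|\sum_{s'}\psi_h(s')V(s')\|\le\sqrt{d_\phi}\|V\|_\infty$. Take $\mathcal F=\{\phi^\top\theta:\|\theta\|\le B\sqrt{d_\phi}\}$.

Then $d$ and $\ln N$ are $\tilde O(d_\phi)$. The regressions are convex and $D^2$ is a ridge leverage score, so the algorithm runs in polynomial time. Its regret is

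$$\tilde O\big(H^2d_\phi\sqrt K+H^4d_\phi^2\big)$$

against arbitrary oblivious rewards or adaptive linear ones. The leading term saves $\sqrt{d_\phi}$ over Cassel & Rosenberg (2024), in exchange for logarithmic factors that include $\ln|A|$.

**A nonlinear example.** Keep these norm bounds, but let

$$P_h(s'|x)=\frac{\phi(x)^\top\psi_h(s')}{\phi(x)^\top v_h},\qquad v_h=\sum_{s'}\psi_h(s'),$$

where the unknown denominator lies in $[c,1]$. Assumption 1 holds for the corresponding class of ratios $\phi^\top\theta/\phi^\top v$. This class is not closed under averages and has $\ln N=\tilde O(d_\phi)$.

A difference of two members is a linear function of $\phi\otimes\phi$ divided by a number in $[c^2,1]$. The elliptical potential argument thus gives $d=\tilde O(d_\phi^2/c^4)$, and Theorem 5.1 yields $\sqrt K$ regret.

**Imperfect-information games.** Consider a finite two-player zero-sum game with perfect recall. Let $p_t(I)$ be the strategy at information set $I$ in round $t$. Let $\theta_t(I)$ be its vector of instantaneous counterfactual regrets, with $\|\theta_t(I)\|_2\le c_I$. We use two facts from Zinkevich et al. (2007):

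- $\langle p_t(I),\theta_t(I)\rangle=0$.
- The Nash gap of the average profile is at most $\frac1K\sum_I\max_a\big(\sum_t\theta_t(I,a)\big)_+$.

Regression CFR refits one estimate of the average regret and plays in proportion to its positive part (Waugh et al., 2015). We instead play $p_{t+1}(I)\propto G_t(I)_+$. Both rules play uniformly when the positive part vanishes. Errors are measured in the norm $\sum_I\|f(I)\|_2$.

**Theorem 6.1.** (a) If every block average is fitted within $\zeta$, the stack gives a Nash gap of at most $\sum_Ic_I/\sqrt K+4L\zeta$.

(b) For every $\zeta\in(0,1]$, there are payoffs for a single two-action decision, and fits within $\zeta$, on which the one-regressor rule has regret at least $\sqrt\zeta(K-1)/4$.

With $K\approx\zeta^{-2}$, part (a) gives a gap of $O(\zeta\log(1/\zeta))$ using $O(\log(1/\zeta))$ regressors for the current strategy. It requires accurate fits on blocks rather than on prefixes. Part (b) concerns regret against a fixed payoff sequence, not self-play.

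## 7 Conclusion

A small stack of critics controls the statistical complexity of PMD as well as its memory. With gradual replacement, PMD attains $\sqrt K$ regret with nonlinear critics, using regression and sensitivity oracles.

The analysis needs value closedness, which is stronger than Bellman completeness, and full information about the adversarial rewards. We do not claim optimality in $H$ or $d$. Whether the stack extends to adversarial bandit feedback remains open.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 4.1

The number of $\tau\le t$ with $\lfloor\tau/2^\ell\rfloor=j$ is $a_{\ell,j}=\min\{2^\ell,(t+1-j2^\ell)_+\}$. The coefficient of $f_{\ell,j}$ in $G_t$ is therefore

$$c_{\ell,j}=a_{\ell,j}-\tfrac12a_{\ell+1,\lceil j/2\rceil}.$$

It is nonnegative because $\lceil j/2\rceil2^{\ell+1}\ge j2^\ell$. If $j>n_\ell$, both terms vanish. If $j\le n_\ell-3$, then $t\ge(j+3)2^\ell\ge(\lceil j/2\rceil+1)2^{\ell+1}$, so both terms equal $2^\ell$. Thus $G_t$ involves only the stack.

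Since $n_{\ell-1}\in\{2n_\ell,2n_\ell+1\}$, the same holds for $q_t$, and hence for $G_{t-1}=G_t-q_t$. The coefficients of each $q_\tau$ sum to one, which proves (a).

If each critic is replaced by its target, every bracket in Eq. 3 vanishes and $q_t$ becomes $\theta_t$. There are at most $L-1$ brackets, each with absolute coefficients summing to two. This proves (b). ∎

### A.2 Proof of Proposition 4.2

Take linearly independent targets. Order the $M$ critics so that critic $i$ was created at round $K+1-\alpha_i$, with $\alpha_1\le\dots\le\alpha_M$. Put $\alpha_{M+1}=K+1$. Some critic involves $\theta_K$, so $\alpha_1=1$.

The last $\alpha_{i+1}-1$ targets appear only in critics $1,\dots,i$. The coefficients of these critics were zero at round $K-\alpha_i$. Hence

$$\alpha_{i+1}-1\le\sum_{j\le i}|c_j(K)|\le a\alpha_i.$$

This gives $\alpha_{i+1}\le(a+1)\alpha_i$, and so $K+1\le(a+1)^M$. ∎

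### A.3 Properties of the sampler

Let $Y$ be the output of one run on $Z$. Let $\bar\sigma(x;Z)$ be the least $z$ with $\Pr(\sigma(x;Y)>z)\le1/4$. By minimality, $\Pr(\sigma(x;Y)\ge\bar\sigma(x;Z))\ge1/4$.

**Lemma A.1.** (a) Every output has at most $m_0$ entries.

(b) For fixed $Z$ and $x$, with probability at least $1-2e^{-W/8}$,

$$\min\{1,D^2(x;Z)/4\}\le\hat\sigma(x)\le\bar\sigma(x;Z).\tag{6}$$

(c) Fix a sequence $x_1,\dots,x_K$. For an interval $e$, let $Z_e$ be the prefix preceding it. Any family of disjoint intervals satisfying $\sum_{k\in e}\bar\sigma(x_k;Z_e)\ge1$ has at most $16m_0+4$ members.

*Proof.* (a) When $x$ is appended with weight $n$, some $g$ satisfies $ng(x)^2\ge\|g\|_Y^2+1$. The weight takes at most $L$ values and is below $2K$. Thus $1/K<|g(x)|\le2B_{\mathcal F}$.

Group the entries by weight and by the scale $\alpha=2^i/K$ for which $\alpha<|g(x)|\le2\alpha$. There are at most $L\lceil\log_2(2B_{\mathcal F}K)\rceil$ groups.

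Within a group, the sum of $g^2$ over the predecessors of $x$ is at most $4\alpha^2$. Distribute the group, in order, among four buckets. Place each $x$ in a bucket on which that sum is at most $\alpha^2$. Each bucket is then $\alpha$-independent, so the group has at most $4d$ entries.

(b) Let $g$ attain $D^2(x;Z)$. In conditional expectation, each point $x'$ of $Z$ adds either $g(x')^2$ or zero to $\|g\|_Y^2$. By Markov's inequality, $\|g\|_Y^2+1\le4(\|g\|_Z^2+1)$ with probability at least $3/4$.

A single run therefore violates each side of Eq. 6 with probability at most $1/4$. By Hoeffding's inequality, the median violates each side with probability at most $e^{-W/8}$.

(c) Run the sampler once on the whole sequence, and let $Y$ be its list at the start of $e$. Write $\sigma_k=\sigma(x_k;Y)$ and $\bar\sigma_k=\bar\sigma(x_k;Z_e)$. Since $\sum_e\bar\sigma_k\ge1$,

$$\min\Big\{1,\sum_e\sigma_k\Big\}\ge\frac{\sum_e\bar\sigma_k\mathbf 1\{\sigma_k\ge\bar\sigma_k\}}{\sum_e\bar\sigma_k}.$$

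The right side has expectation at least $1/4$.

While the list is still $Y$, the point $x_k$ is appended with probability $p_k\ge(\sigma_k-1/K)/2$. The probability of appending some point during $e$ is thus

$$\mathbb E\Big[1-\prod_e(1-p_k)\Big]\ge\tfrac12\mathbb E\min\Big\{1,\sum_ep_k\Big\}\ge\frac1{16}-\frac{|e|}{4K}.$$

By (a), these probabilities sum to at most $m_0$ over the intervals. ∎

### A.4 A dominating measure

**Lemma A.2.** For each $h$, there is a measure $\mu_h$ on $S$ of mass at most $C$ such that, for all $x$,

$$P_h\big(\{s':P_h(s'|x)>\mu_h(s')\}\mid x\big)\le\delta_0.$$

*Proof.* Let $\Lambda=4n_*/\delta_0$. Choose $x_1,x_2,\dots$ for as long as possible so that

$$E_j=\Big\{s':P_h(s'|x_j)>\Lambda\sum_{i<j}P_h(s'|x_i)\Big\}$$

has $P_h(E_j|x_j)>\delta_0$. If the process stops before $n_*$ points, then $\mu_h=\Lambda\sum_iP_h(\cdot|x_i)$ works.

Otherwise, keep the first $n_*$ points. For $j<l$, we have $P_h(E_l|x_j)\le1/\Lambda$. The sets $E_j'=E_j\setminus\bigcup_{l>j}E_l$ are disjoint. For $J\subseteq[n_*]$, let $V_J$ be the indicator of $\bigcup_{j\in J}E_j'$. If $j$ is the least index at which $J$ and $J'$ differ, then

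$$|T_hV_J(x_j)-T_hV_{J'}(x_j)|\ge P_h(E_j|x_j)-2\sum_{l>j}P_h(E_l|x_j)>\delta_0/2\ge2\rho.$$

By Assumption 1, $\mathcal F$ contains $2^{n_*}>N$ functions at pairwise distance greater than $2\rho$. This contradicts the definition of $N$. ∎

We also let $\mu_0$ be the unit mass at $s_1$. Under any policy and for any $E\subseteq S$,

$$\Pr(s_h\in E)\le\mu_{h-1}(E)+\delta_0.\tag{7}$$

### A.5 Accuracy of the critics

We may assume $\eta\le1$. Otherwise, the bound of Theorem 5.1 exceeds the trivial bound $2HK$.

**Lemma A.3.** With probability at least $1-2\delta/10$, every critic $f$, fitted at any step $h$ with frozen pairs $Z$ and target $\bar V$, satisfies

$$\|f-T_h\bar V\|_Z^2+1\le36B^2y.$$

*Proof.* Fix $h$. For $V:S\to[0,U_{h+1}]$, define the noise

$$w_i(V)=u_h^i+V(s_{h+1}^i)-T_hV(x_h^i).$$

Given the past and $x_h^i$, it has mean zero for fixed $V$ and lies in an interval of length $B$. If $h=H$, the only value function is zero, and the argument below applies with $I=\emptyset$.

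*Step 1: a net.* A bonus at step $h+1$ is given by $W$ lists with $m_0$ slots each. A *pattern* specifies, for each slot, either that it is empty or an episode index, an action and a weight. There are at most $(1+K|A|L)^m$ patterns.

Fix a pattern and let $I$ be its set of episode indices, so $|I|\le m$. The pattern and the states $\mathbf s=(s_{h+1}^i)_{i\in I}$ determine the bonus.

Given the bonus, Eqs. 4–5 and Lemma 4.1 show that $V_{h+1}^k$ is determined by $t$, at most $3L$ critics, $r_{h+1}^k$ and $\bar r$. Replace these functions by elements of their covers. The logits move by at most $2K\rho$, so the policy moves by at most $4K\rho$ in $\ell_1$. The Q-function moves by at most $2L\rho$.

Hence $V_{h+1}^k$ is within $5KB\rho$ of a member of a set $\mathcal V_{\mathbf s}$ of at most $KN^{3L}N_r^2$ functions with values in $[0,U_{h+1}]$. This set depends only on the pattern and $\mathbf s$.

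*Step 2: fixed states.* Fix $\mathbf s\in S^I$. Let $\mathbb P_{\mathbf s}$ be the law of a modified interaction. In each episode $i\in I$, the state $s_{h+1}^i$ is forced to equal $\mathbf s_i$, and $u_h^i$ is drawn from its conditional law given that transition (arbitrarily if the transition has probability zero). Everything else is unchanged.

Fix $V'\in\mathcal V_{\mathbf s}$ and a difference $g'$ of two cover elements of $\mathcal F$. By Hoeffding's lemma,

$$\exp\Big(\frac1{2B^2}\sum_{i\le n,\ i\notin I}\big[g'(x_h^i)w_i(V')-g'(x_h^i)^2/16\big]\Big)$$

is a supermartingale under $\mathbb P_{\mathbf s}$. For $i\in I$, the bracket is at most $4B^2$. Write $\|g\|_n^2=\sum_{i\le n}g(x_h^i)^2$. Ville's inequality and $m\le y$ give

$$\sum_{i\le n}g'(x_h^i)w_i(V')\le\tfrac1{16}\|g'\|_n^2+6B^2y\quad\text{for all }n,\tag{8}$$

except with probability $e^{-y}$. Let $\mathcal E_{\mathbf s}$ be the event that Eq. 8 fails for some $(g',V')$. Then

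$$\mathbb P_{\mathbf s}(\mathcal E_{\mathbf s})\le KN^{3L+2}N_r^2e^{-y}.$$

*Step 3: change of measure.* Let $\mathcal D$ be the event that every observed transition, at every step $h'$, satisfies $P_{h'}(s'|x)\le\mu_{h'}(s')$. By Lemma A.2, it fails with probability at most $HK\delta_0=\delta/10$.

On the event that the selected states equal $\mathbf s$, the true law has density $\prod_{i\in I}P_h(\mathbf s_i|x_h^i)$ with respect to $\mathbb P_{\mathbf s}$. Therefore

$$\sum_{\mathbf s}\Pr\big(\mathcal D,\ \mathcal E_{\mathbf s},\ (s_{h+1}^i)_{i\in I}=\mathbf s\big)\le\sum_{\mathbf s}\prod_{i\in I}\mu_h(\mathbf s_i)\,\mathbb P_{\mathbf s}(\mathcal E_{\mathbf s})\le C^mKN^{3L+2}N_r^2e^{-y}.$$

By the choice of $y$, summing over patterns and steps gives at most $HK\delta_0=\delta/10$. Thus, with probability at least $1-2\delta/10$, Eq. 8 holds for every pattern at the realized states.

*Step 4: least squares.* Take any $g\in\mathcal F-\mathcal F$ and any $V=V_{h+1}^k$, with approximations $g'$ and $V'$. We have

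$$\|g-g'\|_\infty\le2\rho,\qquad |w_i(V)-w_i(V')|\le10KB\rho.$$

Use $\|g'\|_n^2\le2\|g\|_n^2+8K\rho^2$ and the inequality $ab\le a^2/8+2b^2$. Eq. 8 then gives

$$\begin{aligned}\sum_{i\le n}g(x_h^i)w_i(V)&\le\tfrac14\|g\|_n^2+6B^2y+\tfrac12K\rho^2+2KB\rho+200K^3B^2\rho^2\\&\le\tfrac14\|g\|_n^2+7B^2y.\end{aligned}$$

Since $w_i$ is affine in $V$, this also holds for every block average $\bar V$.

By closedness, $T_h\bar V\in\mathcal F$. For $g=f-T_h\bar V$, approximate optimality of $f$ gives

$$\|g\|_Z^2\le2\sum_{i\le|Z|}g(x_h^i)w_i(\bar V)+1.$$

Hence $\|g\|_Z^2\le28B^2y+2$, which proves the lemma. ∎

### A.6 Proof of Theorem 5.1

*Good states.* Call $s$ *bad* for an epoch if Eq. 6 fails at $(s,a)$ for some action $a$, and *good* otherwise.

Condition on the history before an epoch of step $h$. By Lemma A.1(b), its bad set has expected $\mu_{h-1}$-mass at most $2|A|Ce^{-W/8}\le\delta_0^2$. By Markov's inequality and a union bound, all bad sets have mass at most $\delta_0$, except with probability $\delta/10$. By Eq. 7, any policy then enters a given bad set with probability at most $2\delta_0$.

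Each bad set is determined before the episodes that use it. Except with a further probability $2\delta/10$, the learner therefore visits only good states. We work on these events and that of Lemma A.3.

*Number of epochs.* A completed epoch $e$ satisfies

$$\sum_{k\in e}\bar\sigma(x_h^k;Z_e)\ge\sum_{k\in e}\hat\sigma(x_h^k)\ge1.$$

Lemma A.1(c) holds for every sequence, including the realized one. Each step thus has at most $16m_0+5\le21m_0$ epochs. Each epoch contributes at most $2$ to the sum of $\hat\sigma$, so

$$\sum_kb(x_h^k)^2\le42\kappa^2m_0,\tag{9}$$

where $b$ is the bonus in force at episode $k$ and step $h$.

*Optimism.* Let $x=(s,a)$ with $s$ good, and suppose $b(x)\le1$. Then $\hat\sigma(x)<1$, so Eq. 6 gives $D(x;Z)\le2\sqrt{\hat\sigma(x)}$. By Lemma A.3, every critic of the epoch has error at most $12B\sqrt{y\hat\sigma(x)}$ at $x$.

Apply Lemma 4.1(b) with $\theta_t=T_hV_{h+1}^k$. Because $T_h$ is affine, the block averages of these targets are exactly the functions $T_h\bar V$. We obtain $|q_t(x)-T_hV_{h+1}^k(x)|\le b(x)$. Hence, at $x$,

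$$r_h^k+T_hV_{h+1}^k\le Q_h^k\le r_h^k+T_hV_{h+1}^k+2b\le U_{h+1}+4=U_h.$$

If instead $b(x)>1$, then $Q_h^k(x)=U_h\ge r_h^k(x)+T_hV_{h+1}^k(x)$.

Clipping is therefore inactive at good states. Define $\Delta_h^k=\bar Q_h^k-r_h^k-T_hV_{h+1}^k$. It lies in $[-B,B]$ everywhere, and at good states

$$0\le\Delta_h^k\le2b+Bb^2.\tag{10}$$

*The comparator.* For every policy $\pi$, telescoping gives the usual decomposition (cf. Cai et al., 2020):

$$J_k(\pi)-V_1^k(s_1)=\sum_h\mathbb E_\pi\big[r_h^k(x_h)+T_hV_{h+1}^k(x_h)-V_h^k(s_h)\big].\tag{11}$$

The law of $s_h$ under $\pi$ does not depend on $k$. Fix a step $h$, one of its epochs $e$, and a state $s$. If $s$ is good, Eq. 10 bounds its contribution over $e$ by

$$\sum_{k\in e}\big\langle\pi_h(s)-\pi_h^k(s),Q_h^k(s,\cdot)\big\rangle\le\frac{\ln|A|}\eta+\frac{\eta B^2|e|}8.$$

This is the regret bound of exponential weights for gains in $[0,B]$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

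A bad state contributes at most $B|e|$, and the bad set has probability at most $2\delta_0$. Summing over epochs and steps gives, for all $\pi$ simultaneously,

$$\sum_k\big(J_k(\pi)-V_1^k(s_1)\big)\le22HB\sqrt{m_0K\ln|A|}+B.\tag{12}$$

*The learner.* With $\pi=\pi^k$, Eq. 11 becomes

$$V_1^k(s_1)-J_k(\pi^k)=\mathbb E_{\pi^k}\sum_h\Delta_h^k(x_h).$$

The functions $\Delta_h^k$ depend only on earlier episodes, the algorithm's randomness and $r^k$. They do not depend on trajectory $k$. By Azuma's inequality, except with probability $\delta/10$,

$$\sum_k\big(V_1^k(s_1)-J_k(\pi^k)\big)\le\sum_{k,h}\Delta_h^k(x_h^k)+HB\sqrt{2K\ln(10/\delta)}.$$

By Eqs. 9–10 and Cauchy–Schwarz,

$$\sum_{k,h}\Delta_h^k(x_h^k)\le13H\kappa\sqrt{m_0K}+42HB\kappa^2m_0.$$

Finally, $\kappa\ge48B\sqrt y$ and $y\ge\max\{\ln|A|,\ln(10/\delta)\}$. The right side of Eq. 12 and the Azuma term therefore total at most $H\kappa\sqrt{m_0K}$. The failure probabilities sum to less than $\delta$, which proves the theorem. ∎

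### A.7 Proof of Theorem 6.1

(a) Fix $I$ and omit it from the notation. Since $p_t$ is proportional to $(G_{t-1})_+$ whenever this vector is nonzero, $\langle(G_{t-1})_+,\theta_t\rangle=0$. Thus

$$\|(G_t)_+\|_2\le\sqrt{\|(G_{t-1})_+\|_2^2+c_I^2}+\|q_t-\theta_t\|_2.$$

By induction, $\|(G_K)_+\|_2\le c_I\sqrt K+\sum_t\|q_t-\theta_t\|_2$. Therefore

$$\Big\|\Big(\sum_t\theta_t\Big)_+\Big\|_2\le c_I\sqrt K+2\sum_t\|q_t-\theta_t\|_2.$$

Sum over $I$, apply Lemma 4.1(b), and divide by $K$.

(b) Let the payoff of action 1 minus that of action 2 be $\omega_t=(-1)^t$. Before round $t\ge2$, perturb the average regret by $\frac\zeta2(-\omega_t,\omega_t)$.

Let $z_t$ be the sum of the two true cumulative regrets after round $t$, so $z_1=0$. The estimated cumulative regrets before round $t$ satisfy

$$\tilde R_1+\tilde R_2=z_{t-1},\qquad \omega_t(\tilde R_2-\tilde R_1)\ge\zeta(t-1),$$

because $\omega_t\sum_{\tau<t}\omega_\tau\le0$. By induction $z_{t-1}\ge0$, and

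$$z_t-z_{t-1}=\omega_t\big(p_t(2)-p_t(1)\big)\ge\min\{1,\zeta(t-1)/z_{t-1}\},$$

where the minimum is read as $1$ if $z_{t-1}=0$.

If $z_K\le\sqrt\zeta K$, each increment is at least $\sqrt\zeta(t-1)/K$, and so $z_K\ge\sqrt\zeta(K-1)/2$. The same bound is immediate if $z_K>\sqrt\zeta K$. One of the two actions has regret at least $z_K/2$. ∎
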